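# Loss of Convexity in the Optimal Control of Moving Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contaminated set $\Omega(t)\subset\mathbb R^2$ is controlled through the inward normal speed $\beta$ of its boundary, at an effort $E(\beta)$ per unit length. When $E$ is affine on its support and the total effort is constrained, optimal strategies starting from a convex set are known to remain convex. We show that this fails for every other effort function in the class introduced by Bressan, Chiri and Salehi. For suitable thin convex polygons, convex strategies miss the optimum by a fixed factor, both in the finite horizon problem and in the minimum time problem. We then compute the leading term of the least effort needed to eradicate a thin rectangle, with and without the restriction to convex strategies. The two terms agree if and only if $E$ is log-concave, and their ratio is unbounded as $E$ varies.

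## 1 Introduction

In [6], Bressan, Chiri and Salehi describe the control of an invasive population by the motion of a set $\Omega(t)\subset\mathbb R^2$. Left alone, the set expands with constant normal speed. Moving its boundary with inward normal speed $\beta$ takes an effort $E(\beta)$ per unit length, so the total effort at time $t$ is
$$\mathcal E(t)=\int_{\partial\Omega(t)}E(\beta)\,d\mathcal H^1 .$$
For a given initial set $\Omega_0$ they pose three problems.

- **(NCP) Null controllability.** Given a budget $M>0$, reach $\Omega(T)=\emptyset$ at some finite time $T$, keeping $\mathcal E(t)\le M$.
- **(MTP) Minimum time.** Do this in the shortest possible time.
- **(OP) Optimization.** Given $T,c_1,c_2>0$, and writing $m_k$ for $k$-dimensional Lebesgue measure, minimize
$$\mathcal J(\Omega)=\int_0^T\phi(\mathcal E(t))\,dt+c_1\int_0^T m_2(\Omega(t))\,dt+c_2\,m_2(\Omega(T)).$$

We use the hypotheses of [6] throughout. We only add that $\phi$ is finite at some positive point, since otherwise no control can be applied.

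- **(A1)** $E:\mathbb R\to\mathbb R_+$ is convex and vanishes on $(-\infty,\beta_0]$, for some $\beta_0<0$. It is $C^2$ on $(\beta_0,\infty)$, with $E'(\beta_0+)>0$ and $E(\beta)\ge\beta E'(\beta)$ for $\beta>0$.
- **(A2)** $\phi:\mathbb R_+\to[0,+\infty]$ is convex, nondecreasing and lower semicontinuous, with $\phi(0)=0$ and $\phi(s_0)<\infty$ for some $s_0>0$. Moreover $\phi(s)\ge C_1s^p-C_2$, where $C_1,C_2>0$ and $p>1$.

Set
$$v=-\beta_0,\qquad a_0=E'(\beta_0+),\qquad a_\infty=\lim_{\beta\to\infty}E'(\beta).$$
We call $E$ *affine* if $a_0=a_\infty$. Up to a change of units, this means $E(\beta)=\max\{0,1+\beta\}$.

For this effort, the constraint $\mathcal E\le M$, and a convex initial set, Bianchini, Bressan and Chiri [3] proved a conjecture made in [6]: a strategy is optimal if and only if it acts at each time where the boundary has maximal curvature. In particular, the optimal sets remain convex. We ask whether this convexity is a property of the model or only of the affine effort.

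**The affine effort is the only one that preserves convexity.** Let $E$ satisfy (A1) and not be affine. For every $\phi,c_1,c_2$ there are a rectangle and a horizon for which no solution of (OP) stays convex (Theorem 4.1). For every $M$ there is a convex pentagon which can be eradicated, but for which no solution of (MTP) stays convex (Theorem 5.1).

**For thin rectangles, the loss in (NCP) can be computed.** Consider the rectangle $[0,\ell]\times[-\varepsilon,\varepsilon]$. As $\varepsilon\to0$, the least budgets needed by arbitrary strategies and by convex strategies are asymptotic to
$$\frac{2\ell\,\kappa}{|\log\varepsilon|}\qquad\text{and}\qquad\frac{2\ell\,\kappa_c}{|\log\varepsilon|},$$
respectively. Here $\kappa=-\int_0^{a_\infty}E^*(y)\,dy/y$, where $E^*$ is the Legendre transform, and $\kappa_c$ is the value of a one-dimensional convex problem. One has $\kappa_c=\kappa$ if and only if $\log E$ is concave on $(\beta_0,\infty)$ (Theorem 6.1).

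These results hold in the class of sets of finite perimeter. No regularity of optimal strategies is assumed.

**Remark 1.1.** Informally, the mechanism is the following. If $a_0<a_\infty$, slowing the boundary is cheaper per unit area than pushing it back quickly. It therefore pays to slow down in advance the part of a strip that is about to be removed. The strip then develops a narrow end, joined to a wider body by a concave shoulder.

Section 2 reduces the motion of a thin set to a family of one-dimensional motions which share a budget. Optimality conditions for these are derived in Section 3, and applied to (OP) and (MTP) in Sections 4 and 5. Section 6 treats (NCP). An example in Section 7 shows that $\kappa_c/\kappa$ can be arbitrarily large.

The model was derived from a reaction-diffusion equation in [7]. The effort functions arising in this way are generally not affine, and can even violate (A1); see [4]. Geographical constraints are studied in [8], and [5] is a survey. The idea of looking for nonconvexity in a long convex domain comes from the counterexamples of Hamel, Nadirashvili and Sire [10] for semilinear elliptic equations. Decoupling a continuum of problems by a common price is classical; see [2].

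## 2 Preliminaries

As in [6], a *strategy* on $[0,T]$ is a bounded set $\Omega\subset(0,T)\times\mathbb R^2$ of finite perimeter, with inner normal $\nu=(\nu_0,\nu')$, such that the projection on the $t$-axis of the measure
$$\mu=L(\nu)\,\mathcal H^2\llcorner\partial^*\Omega,\qquad L(\nu)=|\nu'|\,E(-\nu_0/|\nu'|),$$
has a density $\mathcal E(t)$. The sets $\Omega(0)$ and $\Omega(T)$ are one-sided limits in $L^1$. The strategy is *convex* if, for a.e. $t$, the section $\Omega(t)$ is convex up to a null set. For a compact initial set of finite perimeter, (OP) has a solution, and so does (MTP) whenever (NCP) does [6, Theorems 4.1 and 4.2].

By (A1), $E(\beta)/\beta$ is nonincreasing for $\beta>0$. Hence $a_\infty<\infty$ and $E(\beta)\ge a_\infty\beta$. The function
$$f(y)=-E^*(y)=\inf_\beta\{E(\beta)-y\beta\},\qquad 0\le y\le a_\infty,$$
is therefore continuous and concave, with $0\le f(y)\le vy$. The ratio $f(y)/y$ equals $v$ on $(0,a_0]$ and is strictly decreasing on $[a_0,a_\infty]$. By convex duality,
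$$E(\beta)=\max_{0\le y\le a_\infty}\{y\beta+f(y)\},\qquad L(\nu)=\max_{0\le y\le a_\infty}\{-y\nu_0+f(y)|\nu'|\}.\tag{2.1}$$

**Remark 2.1.** Let $\Omega$ be a strategy and let $\Omega_0\subseteq\Omega(0)$ be a convex body. The neighborhoods $B(\Omega_0,vt)$ move with zero effort. By the formula for the reduced boundary of an intersection [11, Theorem 16.3], the sets $\Omega(t)\cap B(\Omega_0,vt)$ form a strategy starting from $\Omega_0$, with effort at most $\mathcal E(t)$. It is convex if $\Omega$ is.

We shall describe a thin set by the half-lengths of its vertical sections. A *trajectory* with initial value $r>0$ is a right-continuous function $w:[0,\infty)\to[0,\infty)$ of locally bounded variation, with the convention $w(0-)=r$. Write $Dw=-\beta\,dt+D^sw$, and define
$$\mu_w=E(\beta)\mathbf 1_{\{w>0\}}\,dt+a_\infty(D^sw)^- .$$
Since $\beta=0$ a.e. on $\{w=0\}$, formula (2.1) gives, as a supremum of measures,
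$$\mu_w=\sup_{0\le y\le a_\infty}\big\{-y\,Dw+f(y)\mathbf 1_{\{w>0\}}\,dt\big\}.\tag{2.2}$$
The *lifetime* $\tau\in[0,\infty]$ is the first time at which $w(t)=0$ or $w(t-)=0$. To *stop* a trajectory is to replace it by $0$ on $[\tau,\infty)$. This does not increase $\mu_w$.

Let $I$ be a bounded open interval and let $r:I\to(0,\infty)$ be concave. A *fiber strategy* with profile $r$ and effort bound $e\in L^1_{loc}$ is a measurable family of stopped trajectories $w(\cdot,x)\le\sup r+vt$, with initial values $r(x)$, such that
$$2\int_I\mu_x\,dx\le e(t)\,dt,\qquad \mu_x=\mu_{w(\cdot,x)}.\tag{2.3}$$
We refer to the points $x$ as fibers, and discard null sets of fibers without further mention. Thus (2.3) gives $\mu_x(\{0\})=0$, so that $w(0,x)\ge r(x)$ and $\tau(x)>0$.

A family of trajectories is *concave* if, for all $t$ and all fibers $x'<x<x''$,
$$w(t,x')>0,\ \ w(t,x'')>0\quad\Longrightarrow\quad w(t,x)\ge\frac{x''-x}{x''-x'}\,w(t,x')+\frac{x-x'}{x''-x'}\,w(t,x'').\tag{2.4}$$
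This implies
$$\tau(x)\ge\min\{\tau(x'),\tau(x'')\}.\tag{2.5}$$
In particular, stopping preserves concavity.

The next lemmas relate fiber strategies to motions starting from
$$\Omega_0^\varepsilon=\overline{\{(x_1,x_2):x_1\in I,\ |x_2|<\varepsilon r(x_1)\}}.$$

**Lemma 2.1.** *Let $\Omega$ be a strategy on $[0,\varepsilon T]$ starting from $\Omega_0^\varepsilon$. There is a fiber strategy $w$ with profile $r$ and effort bound $\mathcal E(\varepsilon t)\mathbf 1_{\{t<T\}}$ such that*
$$2\varepsilon\int_I w(t,x)\,dx\le m_2(\Omega(\varepsilon t))\qquad\text{for a.e. }t<T\text{ and for }t=T,$$
$$w(t,x)\le w(T,x)+v(t-T)\qquad\text{for }t\ge T.\tag{2.6}$$
*If $\Omega$ is convex, then $w$ is concave.*

**Proof.** **1.** By Remark 2.1 we can assume $\Omega(t)\subseteq B(\Omega_0^\varepsilon,vt)$. Let
$$W(t,x)=\tfrac12\, m_1\{x_2:(x,x_2)\in\Omega(t)\}.$$
By (2.1), $\mu\ge-yD_t\mathbf 1_\Omega+f(y)|D_{x_2}\mathbf 1_\Omega|$ for each $y\in[0,a_\infty]$. A bounded subset of $\mathbb R$ of positive measure has perimeter at least $2$. By the slicing theory for BV functions [1, Section 3.11], the projection of $\mu$ on the $(t,x)$-plane thus dominates
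$$-2y\,D_tW+2f(y)\mathbf 1_{\{W>0\}}\,dt\,dx,$$
and $D_tW$ is the integral over $x$ of the measures $DW(\cdot,x)$. Take the supremum over a countable dense set of values $y$, and project on the $t$-axis. By (2.2), this gives $2\int_I\mu_{W(\cdot,x)}\,dx\le\mathcal E(t)\,dt$.

**2.** For $t<T$, let $w(t,x)=\varepsilon^{-1}W(\varepsilon t,x)$, taken right-continuous in $t$. This rescaling leaves the speeds unchanged. For $t\ge T$, set $w(t,x)=w(T-,x)+v(t-T)$ if $w(T-,x)>0$, and $w(t,x)=0$ otherwise.

If $\Omega$ is convex, Fubini's theorem shows that each triple of fibers satisfies (2.4) for a.e. $t<T$. By one-sided continuity and the definition of the extension, it does so for all $t$. Stopping the trajectories completes the proof. ∎

**Lemma 2.2.** *Let $w_n$ be concave fiber strategies. Assume that their profiles converge uniformly to a profile $r$, and that their effort bounds converge weakly in $L^1_{loc}$ to $e$. Then a subsequence converges a.e. to a family of trajectories $\bar w$. After stopping, $\bar w$ is a concave fiber strategy with profile $r$ and effort bound $e$.*

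**Proof.** On bounded time intervals the $w_n$ are uniformly bounded. Their variation in $x$ is bounded because $w_n(t,\cdot)$ is unimodal. Their variation in $t$, integrated over $I$, is bounded by (2.3), because $a_\infty(Dw)^-\le\mu_w$. By compactness in BV, a subsequence converges a.e. to a function $\bar w$, which we take right-continuous in $t$. Property (2.4) passes to the limit for a.e. $t$, hence for all $t$.

For a smooth $\zeta\ge0$ with compact support in $[0,\infty)$, formula (2.2) gives
$$\int\zeta\,d\mu_w=\sup_{y(\cdot)}\Big\{\zeta(0)y(0)\,r+\int(\zeta y)'\,w\,dt+\int\zeta f(y)\mathbf 1_{\{w>0\}}\,dt\Big\},$$
where $y(\cdot)$ ranges over smooth functions with values in $[0,a_\infty]$. Since $f\ge0$, this is lower semicontinuous under bounded a.e. convergence of $w$ and convergence of $r$. Fatou's lemma in $x$ now yields (2.3) for $\bar w$. ∎

Competitors will be built from finitely many trajectories. A *control* is a bounded measurable function $\beta:[0,T]\to[\beta_0,\infty)$. We write $w_{r,\beta}$ for the function $r-\int_0^t\beta$, stopped at its first zero.

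A *simple strategy* consists of a finite partition of $I$ into intervals $I_i$, numbers $r_i\ge\sup_{I_i}r$, and continuous controls $\beta_i$. Its effort and final area are defined as
$$e(t)=2\sum_i|I_i|\,E(\beta_i(t)),\qquad g=2\sum_i|I_i|\,w_{r_i,\beta_i}(T).$$
The set $\mathcal K\subset C([0,T])\times\mathbb R$ of all such pairs $(e,g)$ is convex. Indeed, given two simple strategies, one can pass to a common partition and divide each interval between them in a fixed ratio.

**Lemma 2.3.** *For each $(e,g)\in\mathcal K$ there is a constant $C$ such that, for every $\varepsilon>0$, some strategy on $[0,\varepsilon T]$ starting from $\Omega_0^\varepsilon$ satisfies*
$$\mathcal E(\varepsilon t)\le e(t)+C\varepsilon,\qquad m_2(\Omega(\varepsilon t))\le C\varepsilon,\qquad m_2(\Omega(\varepsilon T))\le\varepsilon g.$$

**Proof.** At time $\varepsilon t$, take the union of the rectangles $\{x_1\in I_i,\ |x_2|<\varepsilon w_{r_i,\beta_i}(t)\}$. The horizontal sides require an effort at most $e(t)$. The vertical sides are at rest and have total length $O(\varepsilon)$. Now apply Remark 2.1. ∎

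## 3 Optimality conditions along the fibers

Fix $T>0$, a constant $c\in(0,+\infty]$, and a nonnegative function $\lambda\in L^1(0,T)$, which represents the price of effort. The function
$$\lambda_*(t)=\operatorname*{ess\,inf}_{(0,t)}\lambda,\qquad 0<t\le T,$$
is finite, nonincreasing and left-continuous. We choose a Borel representative of $\lambda$ with $\lambda\ge\lambda_*$ everywhere on $(0,T]$. With the convention $\infty\cdot0=0$, define
$$J(w)=\int_{(0,T]}\lambda\,d\mu_w+c\,w(T),\qquad d(r)=\inf_{\beta}\Big\{\int_0^T\lambda E(\beta)\,dt+c\,w_{r,\beta}(T)\Big\},$$
where the infimum is over all controls. The function $d$ is finite and nondecreasing.

To a stopped trajectory with lifetime $\tau>0$ we attach the number
$$Y=\begin{cases}a_\infty\lambda_*(\tau)&\text{if }\tau\le T,\\[1mm] \min\{c,\ a_\infty\lambda_*(T)\}&\text{if }\tau>T.\end{cases}\tag{3.1}$$
It plays the role of the shadow price in [6, Section 5].

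**Lemma 3.1.** *Let $w$ be a stopped trajectory with initial value $r$ and $w(0)\ge r$, and let $\theta=\min\{\tau,T\}$. Then $J(w)\ge d(r)$. If equality holds and $d\not\equiv0$, then $Y>0$ and:*

*(i) For a.e. $t<\theta$, the speed $\beta(t)$ minimizes $b\mapsto\lambda(t)E(b)-Yb$ over $\mathbb R$.*

*(ii) On $[0,\theta]$, the measure $D^sw$ is nonpositive and concentrated on $\{t>0:a_\infty\lambda(t)=Y\}$.*

*(iii) If $\tau>T$, then $Y=c$.*

*(iv) $d(r')\le d(r)+Y(r'-r)$ for every $r'>0$.*

**Proof.** **1.** On $(0,\theta]$ we have $Y\le a_\infty\lambda$. Set
$$h_Y(t)=\inf_b\{\lambda(t)E(b)-Yb\},\qquad H=\int_0^\theta h_Y\,dt .$$
Then $0\le h_Y\le vY$, and $h_Y=\lambda f(Y/\lambda)$ where $\lambda>0$. Comparing absolutely continuous and singular parts separately, we find $\lambda\mu_w\ge h_Y\,dt-Y\,Dw$ on $(0,\theta]$. Therefore
$$J(w)\ge Yr+H+(c-Y)\,w(T)\ge Yr+H.\tag{3.2}$$

**2.** We claim that
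$$d(r')\le Yr'+H\qquad\text{for all }r'>0.\tag{3.3}$$
Suppose first that $Y=a_\infty\lambda_*(\theta)$. Let $0<\delta<1$ and $Y'=(1-\delta)Y$. Let $\beta'(t)$ be the least minimizer in $[\beta_0,\infty)$ of $\lambda(t)E(b)-Y'b$. It is bounded on $(0,\theta]$, since $Y'\le(1-\delta)a_\infty\lambda$.

The set $S=\{t<\theta:a_\infty\lambda(t)<Y+\delta\}$ has positive measure. For large $N$, the control $\beta'+N\mathbf 1_S$ thus brings $r'$ to zero at a time $\theta'\le\theta$. After that time we use the control $\beta_0$. Since $E$ is $a_\infty$-Lipschitz, and $\int_0^{\theta'}N\mathbf 1_S=r'-\int_0^{\theta'}\beta'\le r'+vT$, we obtain
$$\begin{aligned}d(r')&\le\int_0^{\theta'}\big[h_{Y'}+Y'\beta'+(Y+\delta)N\mathbf 1_S\big]\,dt\\ &\le Y'r'+\int_0^\theta h_{Y'}\,dt+(Y+\delta-Y')(r'+vT).\end{aligned}$$
Letting $\delta\to0$ gives (3.3).

In the remaining case, $\theta=T$ and $Y=c<a_\infty\lambda_*(T)$. The control $\beta'$ is then bounded even for $\delta=0$. Using it until time $T$, or until the trajectory vanishes, costs at most $cr'+H$.

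**3.** Together, (3.2) and (3.3) give $J(w)\ge d(r)$. If $Y=0$, then $H=0$ and $d\equiv0$. If $Y>0$ and $J(w)=d(r)$, all the inequalities leading to (3.2) are equalities, which gives (i)–(iii). Moreover $d(r)=Yr+H$, so (3.3) becomes (iv). ∎

We call a fiber strategy *$\lambda$-optimal* if $d\not\equiv0$ and $J(w(\cdot,x))=d(r(x))$ for a.e. $x$. Each fiber then has a shadow price $Y(x)$. Adding the inequalities (iv) for two fibers, we see that
$$r(x)<r(x')\quad\Longrightarrow\quad Y(x)\ge Y(x').\tag{3.4}$$

**Lemma 3.2.** *In a $\lambda$-optimal strategy, let $\tau(x)\le T$ and $Y(x')<Y(x)$. Then $\tau(x')>\tau(x)$. For $t<\tau(x)$,*
$$w(t,x')-w(t,x)\ge r(x')-r(x)+\int_0^t\big[\beta(s,x)-\beta(s,x')\big]\,ds,\tag{3.5}$$
*and the integrand is nonnegative.*

**Proof.** The first assertion follows from (3.1). On $(0,t]$ we have $a_\infty\lambda\ge Y(x)>Y(x')$. By (ii), $D^sw(\cdot,x')=0$ and $D^sw(\cdot,x)\le0$ on $[0,t]$, which gives (3.5). Adding the two minimality conditions (i) gives $\beta(s,x)\ge\beta(s,x')$. ∎

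The next lemma is the obstruction to convexity: if $E$ is not affine, a concave strategy cannot have a jump in the shadow price.

**Lemma 3.3.** *Let $a_0<a_\infty$, and let $w$ be concave and $\lambda$-optimal. There is no point $x^*\in I$, with numbers $Y^-<Y^+$, such that near $x^*$*

- *the fibers on one side satisfy $Y(x)\le Y^-$,*
- *the fibers on the other side satisfy $Y(x)\ge Y^+$ and $\tau(x)\le T$.*

**Proof.** **1.** Suppose that such a point exists, say with the higher prices on the right. Choose fibers $x_n'\uparrow x^*$ and $x_n\downarrow x^*$ in the given neighborhood. By Lemma 3.2, $\tau(x_1')>\tau(x_n)$ for every $n$. By (2.5), $\tau(x_n)$ is then nondecreasing, with a limit $t^*\in(0,T]$. Hence $Y(x_n)$ is nonincreasing, with a limit $\bar Y\ge Y^+>0$.

**2.** Fix $t<t^*$, and choose $m$ with $\tau(x_m)>t$. The function $w(t,\cdot)$ is positive and concave on the fibers between $x_1'$ and $x_m$, so it is Lipschitz near $x^*$. Thus $w(t,x_n')-w(t,x_n)\to0$. By (3.5),
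$$\int_0^t\big[\beta(s,x_n)-\beta(s,x_n')\big]\,ds\to0.\tag{3.6}$$

**3.** Let $s<t$ be such that $a_0\lambda(s)<\bar Y$. Since also $\bar Y\le a_\infty\lambda(s)$, there are speeds $\beta_0<b_1<b_2$ with
$$\max\Big\{a_0,\frac{Y^-}{\lambda(s)}\Big\}<E'(b_1)<E'(b_2)<\frac{\bar Y}{\lambda(s)} .$$
For a.e. such $s$, condition (i) gives $\beta(s,x_n')\le b_1<b_2\le\beta(s,x_n)$ for all $n$. By (3.6) and Fatou's lemma, these times form a null set.

It follows that $a_0\lambda\ge\bar Y$ a.e. on $(0,t^*)$. Hence
$$Y(x_n)=a_\infty\lambda_*(\tau(x_n))\ge\frac{a_\infty}{a_0}\,\bar Y .$$
This contradicts $Y(x_n)\to\bar Y>0$. ∎

The multipliers produced by convex separation will be measures. We can discard their singular parts.

**Lemma 3.4.** *Let $\Lambda\ge0$ be a finite measure on $[0,T]$ whose absolutely continuous part has density $\lambda$. Then*
$$\inf_{(e,g)\in\mathcal K}\Big\{\int e\,d\Lambda+cg\Big\}\le2\int_Id(r(x))\,dx .$$

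**Proof.** Fix $r'>0$, a control $\beta$, and $\delta>0$. Let $Z$ be a Lebesgue null set carrying the singular part of $\Lambda$. By Lusin's theorem there are uniformly bounded continuous controls $\beta_k$ which converge $(dt+\Lambda)$-a.e. to $\beta_0$ on $Z$ and to $\beta+\delta$ off $Z$. Then
$$\int E(\beta_k)\,d\Lambda\to\int_0^T\lambda E(\beta+\delta)\,dt,\qquad w_{r',\beta_k}(T)\le w_{r',\beta}(T)\ \text{ for large }k.$$
Since $\beta$ and $\delta$ are arbitrary, the infimum in the lemma is at most $2\sum_i|I_i|\,d(\sup_{I_i}r)$, for every partition of $I$. These are upper Riemann sums of the bounded unimodal function $2\,d\circ r$. ∎

## 4 Loss of convexity in the optimization problem

In this section and the next we assume $a_0<a_\infty$, and fix a speed $\beta_1>\beta_0$ such that
$$a_0<y_1:=E'(\beta_1)<a_\infty .$$

**Theorem 4.1.** *Let (A1)–(A2) hold, let $E$ not be affine, and let $c_1,c_2>0$. There exist $\ell,T,\delta>0$ with the following property for all small $\varepsilon>0$. In the problem (OP) with initial set $[0,\ell]\times[-\varepsilon,\varepsilon]$ and horizon $\varepsilon T$, every convex strategy costs more than $1+\delta$ times the minimum.*

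**Proof.** **1.** Set $C_3=\max\{c_2/a_0,\ \phi(s_0)/s_0\}$. Since $f(y_1)>0$, we can fix $T\ge1$ with
$$c_2T\,\frac{f(y_1)}{y_1}>C_3E(1).\tag{4.1}$$
Take $I=(0,\ell)$ and $r\equiv1$. The length $\ell$ will be large, depending only on $E,\phi,c_2,T$. Define
$$V=\inf_{(u,g)\in\mathcal K}\Big\{\int_0^T\phi(u)\,dt+c_2g\Big\}.$$
The uncontrolled motion gives the pair $(0,g_0)\in\mathcal K$, with $g_0=2\ell(1+vT)$. Hence $V\le c_2g_0$.

Apply Lemma 2.3 to $(1-\alpha)(u,g)+\alpha(0,g_0)$, and note that
$$\phi\big((1-\alpha)u+C\varepsilon\big)\le(1-\alpha)\phi(u)+\alpha\,\phi(C\varepsilon/\alpha).$$
Letting $\varepsilon\to0$ and then $\alpha\to0$, we obtain $\limsup_{\varepsilon\to0}\varepsilon^{-1}\min\mathcal J\le V$.

Suppose that no $\delta$ has the stated property. Then there are $\varepsilon_n\to0$ and convex strategies $\Omega_n$ with $\limsup\varepsilon_n^{-1}\mathcal J(\Omega_n)\le V$. Their rescaled efforts are bounded in $L^p(0,T)$. By Lemmas 2.1 and 2.2, we obtain a concave fiber strategy $w$, with an effort bound $e$, such that
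$$\int_0^T\phi(e)\,dt+2c_2\int_Iw(T,x)\,dx\le V.\tag{4.2}$$
The first term passes to the limit by weak lower semicontinuity. The second does so by (2.6) and right continuity. We shall derive a contradiction.

**2.** Let $D=\{x:\tau(x)\le T\}$ be the set of removed fibers. For $x\in D$, formula (2.2) gives $\mu_x([0,T])\ge a_\infty$. By (2.3), (4.2) and (A2),
$$2a_\infty\,m_1(D)\le\int_0^Te\,dt=O(\ell^{1/p}).$$
For large $\ell$, the surviving fibers thus have measure at least $\ell/2$.

**3.** We construct a price $\lambda$. The functional $\Phi(u)=\int_0^T\phi(u^+)\,dt$ is convex on $C([0,T])$ and continuous at $0$. The functional $u\mapsto\inf\{c_2g:(u,g)\in\mathcal K\}$ is convex, nonnegative, and finite at $0$. By the Fenchel–Rockafellar theorem [9, Theorem 1.12], there is a measure $\Lambda$ with
$$V=\inf_{(u,g)\in\mathcal K}\Big\{\int u\,d\Lambda+c_2g\Big\}-\Phi^*(\Lambda).$$
Testing $\Phi^*(\Lambda)<\infty$ with functions $u\le0$ shows that $\Lambda\ge0$. Let $\lambda$ be the density of its absolutely continuous part. Testing with $u\ge0$ gives
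$$\Phi^*(\Lambda)\ge\int_0^T\phi^*(\lambda)\,dt,\qquad \phi^*(\lambda)=\sup_{s\ge0}\{\lambda s-\phi(s)\}.$$
Take $c=c_2$ in Section 3. By Lemmas 3.4 and 3.1, followed by (2.3) and (4.2),
$$\begin{aligned}V+\int_0^T\phi^*(\lambda)\,dt&\le2\ell\,d(1)\le2\int_IJ(w(\cdot,x))\,dx\\&\le\int_0^T\lambda e\,dt+2c_2\int_Iw(T,x)\,dx\le V+\int_0^T\phi^*(\lambda)\,dt .\end{aligned}\tag{4.3}$$
Equality holds throughout. Since some fibers survive, $d(1)>0$. Therefore $w$ is $\lambda$-optimal, and
$$\lambda e-\phi(e)=\phi^*(\lambda)\qquad\text{a.e. on }(0,T).\tag{4.4}$$

**4.** We claim that, for large $\ell$,
$$\lambda\ge c_2/y_1\qquad\text{a.e. on }(0,T).\tag{4.5}$$
The surviving fibers have $Y=c_2$, by Lemma 3.1(iii). At a.e. time where (4.5) fails, they have speed $\beta\ge\beta_1$, so $e(t)\ge\ell E(\beta_1)$. But $\phi^*\ge0$, so (4.4) gives
$$\lambda\ge\phi(e)/e\ge C_1e^{p-1}-C_2/e .$$
For large $\ell$ this exceeds $c_2/y_1$, which proves the claim.

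**5.** Next we show that $m_1(D)>0$. Suppose that a.e. fiber survives. By (4.5), the set $\{a_\infty\lambda=c_2\}$ is Lebesgue null. By (2.3), it is $\mu_x$-null for a.e. $x$. Lemma 3.1(ii) then shows that $\mu_x$ has no singular part on $[0,T]$. Equality in (4.3) gives
$$e(t)=2\int_IE(\beta(t,x))\,dx\qquad\text{for a.e. }t<T.$$
Where $\lambda>c_2/a_0$, condition (i) forces $\beta=\beta_0$, and so $e=0$. At such times (4.4) yields $\phi^*(\lambda)=0$, hence $\lambda\le\phi(s_0)/s_0$. Thus $\lambda\le C_3$ a.e.

Using the control $\beta=1$ on $[0,1]$, we get $d(1)\le C_3E(1)$. On the other hand, (3.2) and (4.5) give
$$d(1)\ge\int_0^T\lambda f(c_2/\lambda)\,dt\ge c_2T\,\frac{f(y_1)}{y_1}.$$
This contradicts (4.1).

**6.** By (2.5) the surviving fibers form an interval. By steps 2 and 5, it has positive length and an endpoint $x^*$ inside $I$. On one side of $x^*$ we have $Y=c_2$. On the other side $\tau\le T$, and (3.1), (4.5) give $Y\ge a_\infty c_2/y_1>c_2$. This contradicts Lemma 3.3. ∎

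**Remark 4.1.** The constraint $\mathcal E\le M$ corresponds to $\phi=0$ on $[0,M]$ and $\phi=+\infty$ elsewhere. Combining Theorem 4.1 with the result of [3] recalled in Section 1, we obtain a characterization. *Under (A1), the constrained problem (OP) has a convex solution for every convex body $\Omega_0$ and every horizon if and only if $E$ is affine.*

## 5 Loss of convexity in the minimum time problem

In (MTP) no fiber survives, so the jump in the shadow price must come from the initial shape. We use a long, slightly widening strip which ends in a comparatively short tip. The widest fibers are removed late, and they lie next to fibers of the tip, which are removed early.

**Theorem 5.1.** *Let (A1) hold, let $E$ not be affine, and let $M>0$. There exist $\ell,\delta>0$ and $\eta\in(0,1)$ with the following property for all small $\varepsilon>0$. The convex pentagon with vertices*
$$\big(0,\pm(1-\eta)\varepsilon\big),\qquad(\ell,\pm\varepsilon),\qquad(\ell+1,0)$$
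*can be eradicated with budget $M$, and every convex strategy which does so takes more than $1+\delta$ times the minimum time.*

**Proof.** **1.** Set $K=M/(2E(\beta_1))$, $\ell=2K+2$ and $I=(0,\ell+1)$. For $0\le\eta<1$, consider the concave profile
$$r_\eta(x)=\begin{cases}1-\eta\,(1-x/\ell)&\text{if }x\le\ell,\\ \ell+1-x&\text{if }x\ge\ell.\end{cases}$$
Let $T_\eta$ be the infimum of the horizons for which some simple strategy with profile $r_\eta$ has $g=0$ and $\max e<M$.

We have $T_\eta\le T_0<\infty$. Indeed, one can cut $I$ into intervals of length at most $M/(4E(1))$ and remove them one after another, with speeds $\beta\le1$. Also $T_\eta>0$, since $g=0$ requires $\int e\,dt\ge2a_\infty\int_Ir_\eta\,dx$. By Lemma 2.3, for small $\varepsilon$ the pentagon can be eradicated within time $\varepsilon(T_\eta+o(1))$.

Suppose that the theorem fails. By Lemmas 2.1 and 2.2, for every $\eta\in(0,1)$ there is then a concave fiber strategy $w^\eta$, with profile $r_\eta$ and effort bound $M$, which vanishes at time $T_\eta$.

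**2.** Let $0\le\eta<1$. Let $w$ be any fiber strategy with profile $r_\eta$ and effort bound $M$ which vanishes at $T=T_\eta$. We show that $w$ is $\lambda$-optimal for some $\lambda$, with $c=+\infty$.

No simple strategy on $[0,T]$ has $g=0$ and $\max e<M$. Otherwise, adding a small constant to its controls would shorten the horizon. The convex set $\{e:(e,0)\in\mathcal K\}$ can therefore be separated from the open convex set $\{u\in C([0,T]):\max u<M\}$. This gives a probability measure $\Lambda$ with $\int e\,d\Lambda\ge M$ whenever $(e,0)\in\mathcal K$. Let $\lambda$ be the density of its absolutely continuous part. By Lemmas 3.4 and 3.1,
$$M\le2\int_Id(r_\eta(x))\,dx\le2\int_IJ(w(\cdot,x))\,dx\le M\int_0^T\lambda\,dt\le M .$$
Equality holds throughout, which proves the assertion.

**3.** For such a strategy, every level set $A=\{x:Y(x)=Y_0\}$ satisfies
$$m_1(A)\le K.\tag{5.1}$$
To see this, assume $A\neq\emptyset$ and let $\bar t=\inf\{t>0:y_1\lambda_*(t)<Y_0\}$. For $x\in A$ we have $y_1\lambda_*(\tau(x))=y_1Y_0/a_\infty<Y_0$. Since $\tau(x)>0$ and $\lambda_*$ is left-continuous, it follows that $\tau(x)>\bar t$.

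For each small $\alpha>0$, the inequality $y_1\lambda<Y_0$ holds on a subset of $(\bar t,\bar t+\alpha)$ of positive measure. At a.e. such time, the fibers of $A$ with $\tau>\bar t+\alpha$ have speed at least $\beta_1$. Hence
$$2E(\beta_1)\,m_1\{x\in A:\tau(x)>\bar t+\alpha\}\le M.$$
Letting $\alpha\to0$ gives (5.1).

**4.** For $\eta>0$, the profile $r_\eta$ is strictly increasing on $(0,\ell)$. By (3.4), the shadow price of $w^\eta$ is nonincreasing there. By (5.1), $Y(x)>Y(x')$ whenever $x+K<x'<\ell$. Lemma 3.2 then gives
$$w^\eta(t,x)\le w^\eta(t,x')\qquad\text{for all }t,\quad x+K<x'<\ell .$$
Let $\eta\to0$ and apply Lemma 2.2. We obtain a concave fiber strategy $w^0$, with profile $r_0$ and effort bound $M$, which vanishes at time $T_0$. Its lifetimes satisfy
$$\tau(x)\le\tau(x')\qquad\text{for }x+K<x'<\ell.\tag{5.2}$$

**5.** Steps 2 and 3 apply to $w^0$. By (5.1), there are fibers $\xi,\xi'\in(0,K+1)$ with $Y(\xi')<Y(\xi)$. We compare them with the fibers near $\ell$.

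- For $x\in(\ell-1,\ell)$, (5.2) gives $\tau(x)\ge\tau(\xi')$. Hence $Y(x)\le Y(\xi')$.
- For $x\in(\ell,\ell+1)$, we have $r_0(x)<1=r_0(\xi)$. Hence $Y(x)\ge Y(\xi)$, by (3.4).

This contradicts Lemma 3.3 at $x^*=\ell$. ∎

## 6 Eradication of thin rectangles

We return to a general $E$ satisfying (A1). Fix $\ell>0$. Let $M(\varepsilon)$ be the infimum of the budgets for which (NCP) is solvable with $\Omega_0=[0,\ell]\times[-\varepsilon,\varepsilon]$. Let $M_c(\varepsilon)$ be the same infimum for convex strategies.

For $\rho\ge0$ and $0<s<v$, define
$$G(\rho,s)=\max_{0\le y\le a_\infty}\big\{y+\rho\,(f(y)-sy)\big\}.\tag{6.1}$$
By (2.1), $G(\rho,s)=\rho\,E(1/\rho-s)$ for $\rho>0$, while $G(0,s)=a_\infty$. Set
$$\kappa=\int_0^{a_\infty}\frac{f(y)}y\,dy,\qquad \kappa_c=\inf\Big\{\int_0^vG(\rho(s),s)\,ds\ :\ \rho\ge0\text{ nondecreasing}\Big\}.\tag{6.2}$$

**Theorem 6.1.** *Under (A1),*
$$\lim_{\varepsilon\to0}|\log\varepsilon|\,M(\varepsilon)=2\ell\kappa,\qquad\lim_{\varepsilon\to0}|\log\varepsilon|\,M_c(\varepsilon)=2\ell\kappa_c .$$
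*Moreover, $\kappa_c=\kappa$ if and only if $\log E$ is concave on $(\beta_0,\infty)$.*

We first study the problem in (6.2). The function
$$y_*(s)=\max\{y\in[0,a_\infty]:f(y)\ge sy\}$$
is continuous on $[0,v]$, by the properties of $f(y)/y$. Fubini's theorem gives $\int_0^vy_*\,ds=\kappa$. For $\bar s\le v$, let $\kappa_c(\bar s)$ be the infimum in (6.2) with $(0,v)$ replaced by $(0,\bar s)$.

**Lemma 6.1.**

*(i) If the monotonicity constraint is dropped, the infimum in (6.2) equals $\kappa$.*

*(ii) With or without this constraint, the infimum is unchanged if $\rho$ is required to lie between two positive constants.*

*(iii) The infimum $\kappa_c$ is attained, and $\kappa_c(\bar s)\to\kappa_c$ as $\bar s\to v$.*

*(iv) $\kappa_c=\kappa$ if and only if $E'/E$ is nonincreasing on $(\beta_0,\infty)$.*

**Proof.** **1.** With $\beta=1/\rho-s$, one computes
$$\partial_\rho G=E'(\beta)\,(\sigma(\beta)-s),\qquad\sigma(\beta)=\frac{E(\beta)}{E'(\beta)}-\beta=\frac{f(E'(\beta))}{E'(\beta)} .$$
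On $(\beta_0,\infty)$ the function $\sigma$ is continuous and nonincreasing, with limits $v$ and $s_\infty=f(a_\infty)/a_\infty$ at the two ends. If $s\le s_\infty$, the convex function $G(\cdot,s)$ is minimized at $\rho=0$. If $s_\infty<s<v$, its minimizers are exactly
$$\rho=\frac{E'(\beta)}{E(\beta)},\qquad\text{where }\sigma(\beta)=s,\tag{6.3}$$
and the minimum is $E'(\beta)$. In both cases the minimum equals $y_*(s)$. This proves (i).

**2.** Truncating $\rho$ to $[1/n,n]$ preserves monotonicity. By (6.1) and convexity, the truncated integrands are bounded by $G(\rho(s),s)+a_\infty+\max f$. Dominated convergence gives (ii).

**3.** Let $\bar s_n\to v$, and take almost minimizers for $\kappa_c(\bar s_n)$. By Helly's theorem, a subsequence converges pointwise to a nondecreasing $\rho:(0,v)\to[0,\infty]$. Since $G(\rho,s)\ge\rho E(-s)$ and $E(-s)>0$, Fatou's lemma shows that $\rho$ is finite and that
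$$\int_0^vG(\rho(s),s)\,ds\le\liminf_n\kappa_c(\bar s_n)\le\kappa_c .$$
This proves (iii).

**4.** If $E'/E$ is nonincreasing, the minimizers found in step 1 are nondecreasing in $s$, so $\kappa_c=\kappa$.

Otherwise $EE''>(E')^2$ on some open interval. There $E'/E$ is strictly increasing and $\sigma'=-EE''/(E')^2<0$. On the image of this interval under $\sigma$, the minimizer (6.3) is unique and strictly decreasing in $s$. A nondecreasing function cannot agree with it a.e. Since $\kappa_c$ is attained, $\kappa_c>\kappa$. ∎

**Proof of Theorem 6.1.** The last assertion is Lemma 6.1(iv). It remains to compute the limits.

**1.** We begin with the upper bounds. Let $\rho$ lie between two positive constants, and let $\delta>0$. Set
$$Q(s)=\int_0^s\rho,\qquad k=\frac{(1+\delta)\,\ell}{2|\log\varepsilon|}.$$
Starting the clock at $t=\varepsilon/v$, define
$$\Omega(t)=\big\{|x_2|<vt,\ \ |x_1-\ell/2|<\gamma(t,x_2)\big\},\qquad \gamma=\frac\ell2+k\Big[Q(v)-Q\Big(\frac{|x_2|}t\Big)-\log\frac{vt}\varepsilon\Big].$$
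At the initial time this set contains the interior of the rectangle. It is convex at all times if $\rho$ is nondecreasing. It becomes empty at the time
$$t_\varepsilon=\frac\varepsilon v\exp\Big(Q(v)+\frac\ell{2k}\Big)=O\big(\varepsilon^{\delta/(1+\delta)}\big).$$

The sides $|x_2|=vt$ require no effort. On the two remaining sides, with $s=|x_2|/t$, we have $\gamma_t=k(\rho s-1)/t$ and $|\gamma_{x_2}|=k\rho/t$. By (2.1) and (6.1), the effort per unit $dx_2$ is
$$L(\gamma_t,\mp1,\gamma_{x_2})\le\frac kt\,G(\rho(s),s)+\max f .$$
Therefore
$$\mathcal E(t)\le4k\int_0^vG(\rho(s),s)\,ds+4v\,t_\varepsilon\max f .$$
Remark 2.1 and Lemma 6.1(i)–(ii) now give both upper bounds.

**2.** For the lower bounds, consider eradication strategies with budgets $M=M_\varepsilon$. By step 1 we can assume $M\to0$.

Let $A(t)=m_2(\Omega(t))$. Taking $y=E'(0)$ in (2.1), so that $f(y)=E(0)$, and using the isoperimetric inequality, we get
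$$E'(0)\,DA\ge\big(2E(0)\sqrt{\pi A}-M\big)\,dt .$$
If $A$ ever exceeded $M^2/(4\pi E(0)^2)$, it could not decrease afterwards. Hence $A$ stays below this value.

Let $w$ be the fiber strategy of Lemma 2.1, with $r\equiv1$ and effort bound $M$. Shift its time variable so that it starts at $t_0=1/v$. Then
$$z(t,x)=\frac{w(t,x)}t\in[0,v],\qquad z(t_0-,x)=v .$$
The bound on the area gives
$$\int_Iz(1/\varepsilon,x)\,dx\le\frac{M^2}{8\pi E(0)^2}.\tag{6.4}$$

**3.** Fix $\bar s\in(0,v)$ and $\delta\in(0,1)$. If $0<z(t,x)\le\bar s$, then (2.2) with $y=a_0$ gives
$$\mu_x([t_0,t])\ge a_0\big(vt-w(t,x)\big)\ge a_0(v-\bar s)\,t .$$
By (2.3), at every time we thus have
$$m_1\{x:0<z(t,x)\le\bar s\}\le\frac M{2a_0(v-\bar s)}.\tag{6.5}$$

Let $t_1$ be the first time at which $m_1\{x:\tau(x)>t\}\le\delta\ell$. For small $\varepsilon$, (6.4) and (6.5) imply $t_1\le1/\varepsilon$. Moreover, by (6.5),
$$m_1\{x:z(t,x)>\bar s\}>0\qquad\text{for }t_0\le t<t_1.\tag{6.6}$$

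**4.** Let $y:[0,v]\to[0,a_\infty]$ be continuous, and let $U(s)=\int_0^sy$. We use the chain rule for BV functions and the inequality $y\beta\le E(\beta)-f(y)$. Along each fiber, they give
$$-D\,U(z)\le\frac{\mu_x}t+\big[z\,y(z)-f(y(z))\big]\mathbf 1_{\{z>0\}}\frac{dt}t .$$
Define a finite measure $\varrho$ on $(0,v]$ by
$$\varrho(S)=\int_{t_0}^{t_1}m_1\{x:z(t,x)\in S\}\,\frac{dt}t .$$
Integrating the previous inequality over $[t_0,t_1]\times I$, we obtain
$$(1-\delta)\,\ell\int_0^vy(s)\,ds+\int\big[f(y(s))-s\,y(s)\big]\,d\varrho(s)\le\frac M2\log\frac v\varepsilon.\tag{6.7}$$
For $y=y_*$ the second integral is nonnegative. Letting $\varepsilon\to0$ and then $\delta\to0$ proves the lower bound for $M(\varepsilon)$.

**5.** Finally, let the strategy be convex, so that $w$ is concave. By (6.6), for $t<t_1$ the function $s\mapsto m_1\{x:z(t,x)>s\}$ is concave on $(0,\bar s)$. Indeed, it gives the lengths of nonempty parallel chords of a convex set.

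It follows that $\varrho$ has a nondecreasing density on $(0,\bar s)$. We write this density as $(1-\delta)\,\ell\,\rho(s)$. In (6.7), take the supremum over all continuous $y$ supported in $(0,\bar s)$. By (6.1),
$$(1-\delta)\,\ell\,\kappa_c(\bar s)\le(1-\delta)\,\ell\int_0^{\bar s}G(\rho(s),s)\,ds\le\frac M2\log\frac v\varepsilon .$$
Let $\varepsilon\to0$, and then $\delta\to0$ and $\bar s\to v$. Lemma 6.1(iii) gives the lower bound for $M_c(\varepsilon)$. ∎

**Remark 6.1.** If $E$ is not log-concave, Theorem 6.1 provides rectangles and budgets for which eradication is possible, but cannot be achieved by any convex strategy, however much time is allowed.

## 7 An example

For $a>1$, consider the effort function
$$E(\beta)=\begin{cases}\max\{0,1+\beta\}&\text{if }\beta\le0,\\[1mm] 1+a\beta-\tfrac12\arctan\big(2(a-1)\beta\big)&\text{if }\beta\ge0.\end{cases}$$
It satisfies (A1), with $v=a_0=1$, $a_\infty=a$, and $E-\beta E'\ge1-\pi/4$ for $\beta>0$. Since $f(y)\le\min\{y,1\}$, we have $\kappa\le1+\log a$.

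To estimate $\kappa_c$, let $\rho$ be nondecreasing and set $R=\rho(1/2)$. For $s>1/2$ we have $G\ge R(1-s)$. For $s<\frac12\min\{1,1/R\}$, the choice $y=a$ in (6.1) gives $G\ge a/2$. Hence
$$\int_0^1G(\rho(s),s)\,ds\ge\max\Big\{\frac R8,\ \frac a4\min\Big\{1,\frac1R\Big\}\Big\}\ge\frac{\sqrt a}6 .$$
We conclude that
$$\lim_{\varepsilon\to0}\frac{M_c(\varepsilon)}{M(\varepsilon)}=\frac{\kappa_c}\kappa\ge\frac{\sqrt a}{6\,(1+\log a)},$$
which is unbounded as $a\to\infty$.

On the other hand, for $1<a\le3/2$ a direct computation gives
$$EE''\le2(a-1)^2+\tfrac12\,a(a-1)<1\le(E')^2 .$$
In this range $E$ is log-concave, so convex strategies attain the eradication threshold of thin rectangles to leading order. By Theorems 4.1 and 5.1, there are still convex initial sets for which they fail to solve (OP) and (MTP).

All our counterexamples are thin. We do not know whether, for a fixed non-affine effort, convexity is preserved for initial sets that are $C^2$-close to a disc.
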